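# The Computational Power of Detailed Balanced Chemical Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** What can a well-mixed solution compute at equilibrium? Detailed balanced reaction networks can implement Boltzmann machines, but do unbounded molecular counts let them do more? We answer these questions for finite stochastic networks whose output is a Boolean combination of linear equations in the counts, such as the presence of a species. For each such network and each $\varepsilon>0$, one finite Boltzmann machine reproduces the output probability to within $\varepsilon$ for all initial states and all energies. Its biases are affine in the energies and in logarithms of rectified linear and modular functions of the initial counts. When inputs enter the initial state affinely, and volume and reservoir concentrations are constant or follow power laws, a converse construction determines exactly which input-output maps can be uniformly approximated. In this setting equilibrium decides with bounded error exactly the semilinear predicates, whereas irreversible networks with bounded error are Turing universal.

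## 1 Introduction

A small chemical system that responds to its environment must turn molecular counts into decisions. It may do so by burning fuel, or by relaxing to an equilibrium in which the right decision is probable. Poole et al. [1] showed that the second option is expressive: a detailed balanced chemical reaction network (CRN) can sample from any Boltzmann machine (BM). Their constructions use counts of zero and one. They asked what can be obtained from larger counts and more general reachability classes.

Later work has enlarged the known repertoire. Detailed balanced CRNs can approximate any single distribution, using a network that grows with the target [2]. They can perform inference when their energies are adjusted [3]. Thermodynamic binding networks compute Boolean formulas in their most favorable configurations [4]. These results do not determine what one fixed network can do as its input grows without bound.

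Away from equilibrium, that question has two classical answers. CRNs that must eventually be correct under every fair order of reactions compute exactly the semilinear predicates and functions [5,6]. This remains true if reactions may run backwards for a finite time [7]. If a small probability of error is allowed, stochastic CRNs with irreversible reactions can instead decide every computable predicate [8]. An equilibrium computer is also allowed to err, and its reactions run backwards forever, so neither answer applies to it.

Here we determine the answer at equilibrium. Throughout, the network is finite and its output is a Boolean combination of linear equations in the counts.

- Every such network is approximated by a finite BM, uniformly over all initial states and energies (Theorem 1). This is a converse to the construction of [1].
- For affine initial states, with constant or power-law volume and reservoirs, CRNs and these BMs uniformly approximate the same functions (Theorem 2).
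- In that setting, the predicates decidable with bounded error are exactly the semilinear ones (Theorem 3). Exact multiplication and primality testing are therefore impossible, even with arbitrary real energies.
- Suppose that only the input molecules and a fixed context are supplied, the volume is proportional to the input size, and the output compares individual counts with constants. Then even parity and majority are impossible (Theorem 4).

The proof of Theorem 1 has three steps. An exchange argument shows that an equilibrium distribution has essentially one peak. The output probability is then shown to depend only on the limits of monomials in the coordinates of the peak and the species' activities. Finally, we transport peaks between inputs that no BM of our kind can tell apart.

## 2 Relevant Background

### 2.1 Boltzmann Machines with Inputs:

A **Boltzmann machine** is a distribution $P(\sigma)\propto e^{-E(\sigma)}$ on binary vectors of a fixed length, where $E$ is quadratic. We say that it is **driven** by positive quantities $f_1,\dots,f_l$ if $\sum_j a_{ij}\log f_j$ is added to the bias of node $i$, for fixed integers $a_{ij}$. Then

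$$P(\sigma)\propto e^{-E(\sigma)}\prod_j f_j^{A_j(\sigma)},\qquad A_j(\sigma)=\sum_i a_{ij}\sigma_i. \tag{1}$$

Its **output** is $P(\sigma_1=1)$. A **monomial** is a finite product of integer powers, possibly negative. Write $h(F)=F/(1+F)$. The following version of universal approximation is proved in the appendix (7.1).

**Lemma 1.** *Fix a family of positive functions on a set of inputs. A function is a uniform limit of outputs of BMs driven by members of the family if and only if it is a uniform limit of functions*

$$\Phi\big(h(F_1),\dots,h(F_m)\big), \tag{2}$$

*where $\Phi:[0,1]^m\to[0,1]$ is continuous and the $F_r$ are monomials in the family.*

### 2.2 Detailed Balanced Chemical Reaction Networks:

Fix $M$ species and finitely many reversible reactions. States are vectors in $\mathbb N^M$. Write $z\sim z'$ if $z'$ is reachable from $z$, and let $\Omega_s$ be the **reachability class** of $s$. The relation $\sim$ is a **congruence**: it is an equivalence relation, and $z\sim z'$ implies $z+a\sim z'+a$ for $a\in\mathbb N^M$.

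A species of energy $G_i$ in volume $V$ has **activity** $c_i=Ve^{-G_i}$. Under mass action kinetics with detailed balance, the equilibrium reached from $s$ is [1,9]

$$\pi_{s,c}(z)=\frac{\omega_c(z)}{\sum_{z'\in\Omega_s}\omega_c(z')}\quad(z\in\Omega_s),\qquad \omega_c(z)=\prod_i\frac{c_i^{z_i}}{z_i!}. \tag{3}$$

Every positive vector $c$ arises from suitable rate constants. Clamping in the sense of [1] deletes reversible pairs of reactions, so clamped networks are included.

A **readout** is a set $\mathcal O\subseteq\mathbb N^M$ defined by a Boolean combination of finitely many equations $\phi_r\cdot z=k_r$ with integer coefficients. Examples are the presence of a species, unanimity among voting species, and equality of two counts. A readout is **local** if each equation involves one species. The **response** is $p(s,c)=\pi_{s,c}(\mathcal O)$.

### 2.3 Semilinear Sets:

A **linear set** has the form $\{b+\sum_j\alpha_jp_j:\alpha_j\in\mathbb N\}$, where the base $b$ and the finitely many periods $p_j$ are vectors of natural numbers. A **semilinear set** is a finite union of linear sets. We use three classical facts.

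- **(F1)** The semilinear sets are the sets definable in Presburger arithmetic. They are closed under Boolean operations and projection, and are exactly the Boolean combinations of integer linear inequalities and congruences modulo fixed integers [10].
- **(F2)** Every congruence on $\mathbb N^M$ is a semilinear subset of $\mathbb N^{2M}$ [11].
- **(F3)** Every congruence on $\mathbb N^M$ is finitely generated, so ascending chains of congruences stabilize [12].

A **count feature** of a vector $s$ is a function

$$1+\max(\psi(s),0)\qquad\text{or}\qquad 1+(\psi(s)\bmod q),$$

where $\psi$ is affine with integer coefficients and $q$ is a positive integer.

## 3 A Structure Theorem for Detailed Balanced CRNs

**Theorem 1.** *Fix a finite reversible network, a readout and $\varepsilon>0$. There is a finite BM, driven by $c_1,\dots,c_M$ and finitely many count features of $s$, whose output is within $\varepsilon$ of $p(s,c)$ for every $s\in\mathbb N^M$ and every $c\in\mathbb R_{>0}^M$.*

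The network and readout are fixed throughout this section.

### 3.1 Moves within a Reachability Class:

Once some species are plentiful, their exact counts stop affecting which moves are possible. Partition the species into sets $B$ and $U$, to be thought of as bounded and unbounded. Write $z_B$ and $z_U$ for the two parts of a vector.

**Lemma 2.** *There is a constant $K_0$ with the following property. For each partition and each $t\in\mathbb N^B$ there is a set $D=D(U,t)\subseteq\{d\in\mathbb Z^M:t+d_B\ge0\}$ such that*

$$z\sim z'\iff z'-z\in D$$

*whenever $z_B=t$ and all $U$-counts of the states $z,z'$ are at least $K_0$. The set $L=\{d\in D:d_B=0\}$ is a group. For $d\in D$ and $\ell$ supported on $U$, we have $d+\ell\in D$ if and only if $\ell\in L$.*

*Proof.* Let $\mathbf 1_U$ be the indicator vector of $U$. The relations $z+m\mathbf 1_U\sim z'+m\mathbf 1_U$, for $m=0,1,\dots$, form an ascending chain of congruences. By (F3), there is an index $K_0$ at which the chain has stabilized for every $U$. Thus extra copies of $\mathbf 1_U$ can be cancelled as long as the remaining $U$-counts are at least $K_0$.

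Let $D$ consist of the differences of the reachable pairs that satisfy the conditions on counts. Suppose $(z,z+d)$ and $(y,y+d)$ both satisfy those conditions, and $z\sim z+d$. For large $m$ we have $y+m\mathbf 1_U\ge z$, so $y+m\mathbf 1_U\sim y+d+m\mathbf 1_U$. Cancellation gives $y\sim y+d$.

Finally, take $z_B=t$ and $z_U$ large. Since $z+\ell\sim z+\ell+d$, we have $z\sim z+\ell+d$ exactly when $z\sim z+\ell$. This proves the last assertion, which implies that $L$ is a group. ∎

Next we show that two distant states can be moved toward each other with a gain in joint weight. The idea follows sign-compatible decompositions and proximity arguments in integer programming [13,14]. A reachability class need not be the set of nonnegative points in a lattice coset, so we obtain the decomposition from (F2). Write $a\sqsubseteq b$ if $a_jb_j\ge0$ and $|a_j|\le|b_j|$ for all $j$.

**Lemma 3.** *There are a finite set $\Gamma\subset\mathbb Z^M$ and a constant $K_1\ge1$ with the following property. Suppose $z\sim z'$ and $|z'_i-z_i|\ge K_1m$ for an integer $m\ge1$. Then some $g\in\Gamma$ has $g_i\ne0$ and $2mg\sqsubseteq z'-z$, and for $r=1,\dots,m$ satisfies $z+rg\sim z\sim z'-rg$ and*

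$$\frac{\omega_c(z+rg)\,\omega_c(z'-rg)}{\omega_c(z)\,\omega_c(z')}\ge\left(1+\frac{|z'_i-z_i|}{z_i+z'_i}\right)^{r}\quad\text{for all }c. \tag{4}$$

*Proof.* For each closed orthant, the pairs $z\sim z'$ with $z'-z$ in that orthant form a semilinear set. Decompose all these sets into linear sets. In each linear set, the difference of the two halves of the base lies in the orthant. So does $p'-p$ for each period $(p,p')$, since that period can be added arbitrarily often.

Let $\Gamma$ consist of the vectors $p'-p$. Let $J$ bound the number of periods in each linear set, and let $H\ge1$ bound the absolute entries of all base and period differences. Set $K_1=2H(J+1)$.

Represent $(z,z')$ in one of the linear sets. By the choice of $K_1$, some period $(p,p')$ with $p_i\ne p'_i$ has coefficient $\alpha\ge2m$. Put $g=p'-p$. There is no cancellation within an orthant, so $2mg\sqsubseteq z'-z$.

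Write $(z,z')=(u,u')+\alpha(p,p')$. The linear set contains $(u,u')$ and $(u+p,u'+p')$. Hence $u\sim u'$, and

$$u'+p\sim u+p\sim u'+p'\sim u+p'.$$

In the presence of either $u$ or $u'$, we can therefore trade $p$ for $p'$ and back. Doing so $r$ times gives $z+rg\sim z$ and $z'-rg\sim z'$.

The activities cancel in (4). In each coordinate, two counts $a\le b$ move toward each other by some $e\le(b-a)/2$. If $e>0$, this contributes

$$\frac{a!\,b!}{(a+e)!\,(b-e)!}=\prod_{j=1}^{e}\left(1+\frac{b-a-e}{a+j}\right)\ge\left(1+\frac{b-a}{a+b}\right)^{e}.$$

Every coordinate contributes at least $1$, and in coordinate $i$ we have $e\ge r$. ∎

**Lemma 4.** *There is a constant $K_2$ such that a random state $\zeta$ with any law $\pi_{s,c}$ satisfies $\operatorname{Var}\zeta_i\le K_2\,\mathbb E\zeta_i$.*

*Proof.* Take an independent copy $\zeta'$ and condition on $T=\zeta_i+\zeta'_i\ge1$. Sort the pairs with $|\zeta_i-\zeta'_i|\ge K_1m$ by the vector $g$ of Lemma 3. Such pairs exist only if $m\le T$.

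For fixed $g$, the map $(z,z')\mapsto(z+mg,z'-mg)$ is injective and preserves $T$. It multiplies probability by at least $(1+m/T)^m\ge2^{m^2/T}$. Thus

$$\Pr\big(|\zeta_i-\zeta'_i|\ge K_1m\mid T\big)\le|\Gamma|\,2^{-m^2/T}.$$

It follows that

$$\mathbb E\big[(\zeta_i-\zeta'_i)^2\mid T\big]\le K_1^2\Big(1+|\Gamma|\sum_{m\ge1}(2m+1)2^{-m^2/T}\Big)=O(T).$$

The left side vanishes when $T=0$. Averaging over $T$ proves the lemma. ∎

### 3.2 Peaks of the Equilibrium Distribution:

Counts and activities may lie on many scales at once, so we work with sequences. Call a sequence of positive vectors **regular** if every monomial in its entries converges in $[0,\infty]$. The list of limits is its **type**. There are countably many monomials, so every sequence has a regular subsequence. Multiplying entries by factors tending to $1$ preserves the type. We freely discard finitely many terms.

Given a sequence $(s_n,c_n)$, write $\omega_n=\omega_{c_n}$ and let $\zeta_n$ have law $\pi_{s_n,c_n}$. Consider states $z_n\in\Omega_{s_n}$ whose $B$-part is a constant $t$ and whose $U$-part $y_n$ tends to infinity in every entry, with $(y_n,c_n)$ regular. For $d\in D(U,t)$, the limit

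$$\rho(d)=\lim_n\frac{\omega_n(z_n+d)}{\omega_n(z_n)}=\frac{t!}{(t+d_B)!}\,\lim_n c_n^{\,d}\,y_n^{-d_U} \tag{5}$$

exists in $[0,\infty]$. Here powers and factorials of vectors are products over their entries. We call $(z_n)$ a **peak** if $\rho(d)\le1$ for all $d\in D(U,t)$.

Being a peak depends only on $U$, $t$ and the type of $(y_n,c_n)$. Although the condition compares $z_n$ only with nearby states, it locates almost all of the probability.

**Lemma 5.** *Every sequence $(s_n,c_n)$ has a subsequence with a peak. For every peak:*

*(a) $\zeta_{n,i}/z_{n,i}\to1$ in probability for $i\in U$.*

*(b) The $B$-part of $\zeta_n$ converges in law to the probability distribution $\nu$ with $\nu(t+d_B)=\rho(d)\nu(t)$ for $d\in D$, and $\nu=0$ elsewhere.*

*(c) If $\phi\in\mathbb Z^M$ is not orthogonal to $L$, then $\Pr(\phi\cdot\zeta_n=k)\to0$ for every $k$.*

*Proof.* **Step 1: a peak near the mean.** Let $\mu_n=\mathbb E\zeta_n$. Pass to a subsequence on which each entry of $\mu_n$ is bounded or tends to infinity. This defines $B$ and $U$. The $B$-part of $\zeta_n$ is tight by Markov's inequality, so we may assume it has a limit law $\nu$. We may also assume that $(\mu_{n,U},c_n)$ is regular. Let

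$$\Theta_n=\{z\in\Omega_{s_n}:|z_i-\mu_{n,i}|\le\mu_{n,i}^{2/3}\text{ for all }i\in U\}.$$

By Lemma 4 and Chebyshev's inequality, $\Pr(\zeta_n\in\Theta_n)\to1$. Take any $t$ with $\nu(t)>0$, and choose $z_n\in\Theta_n$ with $B$-part $t$. Then (a) holds.

Fix $d\in D(U,t)$. If $z\in\Theta_n$ has $B$-part $t$, then $z+d\in\Omega_{s_n}$ by Lemma 2. Moreover $\omega_n(z+d)/\omega_n(z)\to\rho(d)$ uniformly in such $z$. Summing gives $\nu(t+d_B)\ge\rho(d)\nu(t)$, so $\rho(d)$ is finite.

Conversely, if $z\in\Theta_n$ has $B$-part $t+d_B$, then $z-d\in\Omega_{s_n}$ and $\omega_n(z)=(\rho(d)+o(1))\,\omega_n(z-d)$ uniformly. Summing gives the opposite inequality. If $\nu(t')>0$, then for large $n$ some $z\in\Theta_n$ has $B$-part $t'$, and $z-z_n\in D$. This proves (b).

In particular $\rho=1$ on $L$. Choose $\ell\in L$ with $\phi\cdot\ell\ne0$. For each fixed $j$, Lemma 2 shows that translation by $j\ell$ maps $\Theta_n$ into $\Omega_{s_n}$. It changes weights by a factor $1+o(1)$, uniformly. Hence

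$$\Pr(\phi\cdot\zeta_n=k+j\,\phi\cdot\ell)\ge\Pr(\phi\cdot\zeta_n=k)-o(1).$$

The events on the left are disjoint for different $j$, which proves (c).

If $t$ maximizes $\nu$, then (b) shows that $(z_n)$ is a peak.

**Step 2: an arbitrary peak.** Let $(z_n)$ be any peak, with data $U,t,\rho$. Statement (b) specifies $\nu$ uniquely, so it suffices to prove the conclusions along a further subsequence of each subsequence. Take a peak $(z'_n)$ from Step 1, with data $U',t',\rho'$.

Suppose that, along a subsequence, some $|z_{n,i}-z'_{n,i}|$ tends to infinity and is at least $\eta(z_{n,i}+z'_{n,i})$ for a fixed $\eta>0$. Apply Lemma 3 with $m=1$, and pass to a subsequence on which $g$ is constant. Then $g\in D(U,t)$ and $-g\in D(U',t')$. By (4), $\rho(g)\rho'(-g)\ge1+\eta$, which is impossible for two peaks.

It follows that $U=U'$ and $z_{n,i}/z'_{n,i}\to1$ for $i\in U$. Fix one large $n$ and put $e=z_n-z'_n$. Then $e\in D(U,t')$ and $-e\in D(U,t)$. By (5), $\rho'(e)$ and $\rho(-e)$ are limits of asymptotically reciprocal quantities. Both are at most $1$, so both equal $1$. Therefore $\nu(t)=\nu(t')>0$. Step 1 now applies to $t$, with the same function $\rho$. ∎

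Let $\hat z$ be the vector listing the entries of $z$, followed by the positive and negative parts of each form $\phi_r\cdot z$ in the readout. Adding $1$ to a vector will mean adding it to every entry.

**Lemma 6.** *Suppose $(z_n)$ is a peak for $(s_n,c_n)$ and $z'_n\in\Omega_{s'_n}$. If $(1+\hat z_n,c_n)$ and $(1+\hat z'_n,c'_n)$ are regular of the same type, then $p(s_n,c_n)$ and $p(s'_n,c'_n)$ have the same limit.*

*Proof.* The type determines $U$, $t$ and $\rho$. Thus $(z'_n)$ is also a peak, with the same $\nu$. The type also determines whether each $\phi_r\cdot z_n$ diverges or is eventually constant, and it determines that constant.

Consider an equation $\phi_r\cdot\zeta_n=k_r$. If $\phi_r$ is not orthogonal to $L$, its probability tends to zero by Lemma 5(c). Otherwise, by Lemma 2, the value $\phi_r\cdot d$ for $d\in D$ depends only on $d_B$. With probability tending to one, $\zeta_n-z_n\in D$, so $\phi_r\cdot(\zeta_n-z_n)$ is a fixed function of the tight variable $\zeta_{n,B}$.

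If $|\phi_r\cdot z_n|\to\infty$, the equation again has vanishing probability. If $\phi_r\cdot z_n$ is constant, the equation agrees with a fixed event in $\zeta_{n,B}$, up to vanishing probability. The same description holds for the primed sequence. Both responses therefore converge to the $\nu$-probability of the same event. ∎

### 3.3 Transporting a Peak:

Call two sequences $(s_n,c_n)$ and $(s'_n,c'_n)$ **alike** if every monomial in the activities and count features converges along both, to the same limit in $[0,\infty]$.

Two consequences follow from the definition of count features. For every $q$, eventually $s_n\equiv s'_n\pmod q$. For every rational affine $\psi$, the values $\psi(s_n)$ and $\psi(s'_n)$ are eventually the same constant, or both tend to $+\infty$, or both tend to $-\infty$.

**Lemma 7.** *Suppose the two sequences are alike, $\Lambda$ is semilinear, and $(s_n,v_n)\in\Lambda$. Along a subsequence there are $v'_n$ with $(s'_n,v'_n)\in\Lambda$ such that $(1+v_n,c_n)$ and $(1+v'_n,c'_n)$ are regular of the same type.*

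*Proof.* **Step 1: real witnesses.** Suppose $(u_n,\alpha_n)$ is regular and $u'_n$ has the type of $u_n$. We claim there are positive real vectors $\beta_n$ such that $(u'_n,\beta_n)$ has the type of $(u_n,\alpha_n)$.

Work in logarithmic coordinates. Having the required type means eventually satisfying each inequality $\lambda>r$, where $\lambda$ is an integer linear form and $r$ is a rational number below the limit of $\lambda$ along $(u_n,\alpha_n)$.

Take finitely many of these inequalities. Fourier–Motzkin elimination expresses their solvability in the second block of variables by finitely many strict inequalities in the first block. Each is a positive integer combination of some of the original ones. It therefore holds strictly in the limit along $u_n$, and so holds eventually along $u'_n$. Diagonalizing over the countably many inequalities proves the claim.

**Step 2: a basis adapted to the scales.** We suppress the index $n$. After passing to a subsequence, all pairs lie in one linear subset of $\Lambda$:

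$$(s,v)=(s^0,v^0)+\sum_j\alpha_j(a_j,b_j).$$

By taking a further subsequence and absorbing constant coefficients into the base, we may assume that all $\alpha_j\to\infty$, that $\alpha_1\ge\alpha_2\ge\cdots$, and that $\alpha$ is regular.

Let $I$ contain those $j$ for which $a_j$ is outside the span of $a_1,\dots,a_{j-1}$. For $j\notin I$, write $a_j=\sum_{i\in I}\lambda_{ij}a_i$, where $\lambda_{ij}$ is rational and vanishes unless $i<j$. The coordinates of $s-s^0$ in the basis $(a_i)_{i\in I}$ are rational affine functions of $s$, with values

$$T_i=\alpha_i+\sum_{j\notin I}\lambda_{ij}\alpha_j. \tag{6}$$

Because the sequences are alike, eventually $s'-s^0$ lies in the same span, and its coordinates satisfy $T'_i-T_i\in\mathbb Z$. Each pair $T_i,T'_i$ is eventually the same constant, or both diverge with the same sign.

Let $u$ list $c$ and the diverging $|T_i|$, and define $u'$ likewise. Each diverging $|T_i|$ is asymptotic to a constant multiple of a count feature, so $u$ and $u'$ have the same type. Pass to a subsequence with $(u,\alpha)$ regular, and take $\beta$ from Step 1. In particular, every $\beta_j\to\infty$.

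**Step 3: rounding.** Let $q$ be a common denominator of the $\lambda_{ij}$. For $j\notin I$, choose an integer $\alpha'_j\equiv\alpha_j\pmod q$ within $q$ of $\beta_j$. For $i\in I$, set

$$\alpha'_i=T'_i-\sum_{j\notin I}\lambda_{ij}\alpha'_j.$$

Comparison with (6) shows that $\alpha'_i$ is an integer. By construction, $s'=s^0+\sum_j\alpha'_ja_j$.

The ratios $T'_i/\beta_i$ and $\alpha'_j/\beta_i$, for $j\notin I$ with $j>i$, have the same limits as $T_i/\alpha_i$ and $\alpha_j/\alpha_i$. These limits are finite because $\alpha_j\le\alpha_i$. Equation (6) now gives $\alpha'_i/\beta_i\to1$. Thus $\alpha'$ is eventually positive, and $(\alpha',c')$ has the type of $(\alpha,c)$.

Put $v'=v^0+\sum_j\alpha'_jb_j$, so that $(s',v')\in\Lambda$. The $b_j$ are nonnegative. Each entry of $1+v$ is therefore constant, or asymptotic to a positive multiple of the first $\alpha_j$ that contributes to it. The same holds for $1+v'$ and $\alpha'$, with the same constants. This gives the required equality of types. ∎

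*Proof of Theorem 1.* Write $\xi=(s,c)$. Two alike sequences cannot satisfy $|p(\xi_n)-p(\xi'_n)|>\varepsilon$ for all $n$. Indeed, Lemma 5 provides a peak along a subsequence of the first. The set $\{(s,\hat z):s\sim z\}$ is semilinear by (F1) and (F2). Lemmas 7 and 6 then give a subsequence on which the responses have the same limit.

Enumerate the monomials in the activities and count features as $F_1,F_2,\dots$, and let $H_m=(h(F_1),\dots,h(F_m))$. For some $m$,

$$\|H_m(\xi)-H_m(\xi')\|_\infty\le1/m\quad\Longrightarrow\quad|p(\xi)-p(\xi')|\le\varepsilon.$$

Otherwise, take a counterexample for each $m$ and pass to a subsequence on which every $h(F_r)$ converges. The resulting sequences would be alike, a contradiction. Now define

$$\Phi(u)=\min\Big\{1,\ \inf_{\xi}\big(p(\xi)+m\|u-H_m(\xi)\|_\infty\big)\Big\}.$$

This function is continuous, and $p-\varepsilon\le\Phi\circ H_m\le p$. Since $\varepsilon$ was arbitrary, Lemma 1 completes the proof. ∎

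## 4 Matching Constructions

An **equilibrium device** with input $x\in\mathbb N^k$ consists of a finite reversible network, a readout, and the following input conventions.

- The initial state is $s(x)=s_0+Ax$, where $s_0$ and $A$ have entries in $\mathbb N$.
- Each activity $c_i(x)$ is a positive real constant times a finite product of rational powers of count features of $x$.

Its response is $p(s(x),c(x))$. This covers inputs supplied as initial counts, as clamped counts, or as reservoir concentrations that preserve detailed balance.

Put $N=1+x_1+\dots+x_k$. A device is **plain** if $s(x)$ consists of a fixed context $s_0$ and $x_i$ copies of each input species $X_i$, the energies are constant, and $V=N^\gamma$ for a rational $\gamma$.

**Theorem 2.** *Fix a rational $\gamma>1$. The following four classes of functions $\mathbb N^k\to[0,1]$ have the same uniform closure:*

1. *responses of equilibrium devices;*
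2. *outputs of BMs driven by count features of $x$;*
3. *responses of equilibrium devices with constant energies, unit volume and a local readout;*
4. *responses of plain devices with $V=N^\gamma$ and a local readout that conserve mass and have at most two reactants and two products per reaction.*

*Proof.* Classes 3 and 4 lie in class 1. A count feature of $s(x)$ is a count feature of $x$. Hence a monomial in $c(x)$ and the features of $s(x)$ has the form $\kappa F^{1/q}$, where $F$ is a monomial in features of $x$. Since $h(\kappa F^{1/q})$ is a continuous function of $h(F)\in[0,1]$, Theorem 1 and Lemma 1 place class 1 in the closure of class 2.

It remains to approximate a machine (1) by devices in classes 3 and 4. We compute its features by splitting and cancellation, as in stable computation [5,6]. We store its configuration in one molecule, as in [2].

**The network.** Write each $f_j-1$ as $\max(u_j(x)-v_j(x),0)$ or as $u_j(x)\bmod q_j$. Here $u_j,v_j$ are affine with coefficients $u_{ji},v_{ji}\in\mathbb N$ and constant terms in $\mathbb N$. Take $v_j=0$ in the modular case. Add a feature $f_0=1$, and put $A_0=-\sum_{j\ge1}A_j$.

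Choose an integer $R>\max_{j,\sigma}|A_j(\sigma)|$, and abbreviate the complex $P_j+RY_j$ by $C_j$. With a positive integer $\Delta$ to be chosen, the reactions are

$$\begin{aligned}
X_i&\rightleftharpoons\textstyle\sum_{j\ge1}(u_{ji}C_j+v_{ji}\bar P_j)+\Delta W,\\
C_j+\bar P_j&\rightleftharpoons\Delta W&&\text{for rectified features},\\
q_jC_j&\rightleftharpoons\Delta W&&\text{for modular features},\\
Q_0+\textstyle\sum_jA_j(\sigma)^+\,Y_j&\rightleftharpoons Q_\sigma+\textstyle\sum_jA_j(\sigma)^-\,Y_j&&\text{for }\sigma\ne0.
\end{aligned} \tag{7}$$

Superscripts $\pm$ denote positive and negative parts. The context contains one $Q_0$ and $R$ copies of every $Y_j$. It also contains $u_j(0)$ copies of $C_j$ and $v_j(0)$ copies of $\bar P_j$.

The activities are $Ve^{-E(\sigma)}$ for $Q_\sigma$, $V\kappa$ for $W$, and $V$ for all other species. The readout asks whether some $Q_\sigma$ with $\sigma_1=1$ is present.

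**Finished states.** A reachable state has exactly one $Q_\sigma$. It is determined by $\sigma$, the net numbers $\xi_i$ of splittings, and the net numbers $\eta_j$ of cancellations. Nonnegativity of the counts gives $\xi_i\le x_i$. Since $u_j,v_j$ are nondecreasing, it also gives

$$\eta_j\le\min(u_j(x),v_j(x))\qquad\text{or}\qquad\eta_j\le\lfloor u_j(x)/q_j\rfloor,$$

according to the kind of feature.

Call a state **finished** if all these bounds are attained. There is one finished state for each $\sigma$, reached by firing the reactions in the order displayed. It has $Rf_j-A_j(\sigma)$ copies of $Y_j$. Since $\sum_jA_j=0$, the weights of the finished states are proportional to

$$e^{-E(\sigma)}\prod_j\frac{(Rf_j)!}{(Rf_j-A_j(\sigma))!}=\big(1+O(1/R)\big)\,e^{-E(\sigma)}\prod_jf_j^{A_j(\sigma)},$$

uniformly in $x$. Fix $R$ large enough for the desired accuracy.

**Unfinished states.** Choose an integer $K$, independent of $x$, $\Delta$ and $\kappa$, with the following properties. Each splitting or cancellation changes at most $K$ molecules other than $W$. A finished state has at most $KN$ such molecules, and is reached with at most $KN$ splittings and cancellations.

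An unfinished state differs from the finished state with the same $\sigma$ by undoing some number $m\ge1$ of these firings. There are at most $(k+l)^m$ possibilities. The change removes $\Delta m$ copies of $W$ and adds or removes at most $Km$ other molecules.

Each removal of $W$ multiplies the weight by at most $K\Delta N/(\kappa V)$. Each other change multiplies it by at most $KV$. The weight ratio is therefore at most

$$\Big[(KN^\gamma)^K\big(K\Delta N^{1-\gamma}/\kappa\big)^{\Delta}\Big]^m.$$

Choose $\Delta\ge\gamma K/(\gamma-1)$ and then take $\kappa$ large. Summing over $m$, the unfinished states have arbitrarily small total probability, uniformly in $x$. The appendix (7.2) assigns masses and reduces the molecularity to two. This gives class 4.

**Unit volume.** For class 3, set $V=1$ and move $\Delta W$ to the left side of each reaction in which it occurs. Supply $(K\Delta+1)N$ copies of $W$ initially, which is affine in $x$. Finished states retain at least $N$ copies, and their relative weights are unchanged.

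Undoing firings now adds $W$. Each added $W$ multiplies the weight by at most $\kappa/N$, and each other change multiplies it by at most $KN$. The ratio is at most $[(KN)^K(\kappa/N)^\Delta]^m$. Take $\Delta=K$ and $\kappa$ small. ∎

## 5 Deciding Predicates at Equilibrium

A device **decides** $\mathcal A\subseteq\mathbb N^k$ with error $\varepsilon<1/2$ if its response is at least $1-\varepsilon$ on $\mathcal A$ and at most $\varepsilon$ elsewhere.

### 5.1 Exactly the Semilinear Predicates:

Equilibrium responses can be nonlinear. For example, Theorem 2 lets a device approximate $h\big((1+x_1)(1+x_2)/(1+x_3)\big)$ uniformly. But this dependence varies too slowly to separate neighboring large inputs.

**Theorem 3.** *A set decided by an equilibrium device with error below $1/2$ is semilinear. Conversely, every semilinear set is decided with arbitrarily small positive error by devices in each of classes 3 and 4 of Theorem 2.*

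*Moreover, suppose that in some equilibrium device the count of one species equals $f(x)$ with probability at least $1-\varepsilon>1/2$ for all $x$. Then $f$ has a semilinear graph.*

*Proof.* By Theorem 2 and Lemma 1, there are $\delta>0$ and a function $\Psi$ of the form (2) that is at least $1/2+\delta$ on $\mathcal A$ and at most $1/2-\delta$ elsewhere. Let $f_1,\dots,f_l$ be the count features it uses. By (F1), the set of vectors $(x,f_1(x),\dots,f_l(x))$ is a finite union of linear sets.

On one such set, with coefficients $\alpha_j\in\mathbb N$, every feature is affine in $\alpha$ with nonnegative coefficients. Increasing $\alpha_j\ge1$ by one multiplies each feature by a factor between $1$ and $1+1/\alpha_j$.

The function $h(F)$ is Lipschitz in $\log F$, and $\Phi$ is uniformly continuous. So there is a $K$ such that this step changes $\Psi$ by less than $2\delta$ whenever $\alpha_j\ge K$. Membership in $\mathcal A$ therefore depends only on the numbers $\min(\alpha_j,K)$. By (F1), $\mathcal A$ is semilinear.

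Conversely, (F1) shows that membership in a semilinear set depends only on which of finitely many count features equal $1$. We have $h(f_j)=1/2$ when $f_j=1$, and $h(f_j)\ge2/3$ otherwise. The indicator of the set thus has the form (2), and Lemma 1 and Theorem 2 apply.

For the last statement, add an inert input species $X_{k+1}$. Let the readout test whether its count equals that of the output species. The new device decides the graph of $f$ with error $\varepsilon$. ∎

### 5.2 Constant Density:

The plain devices of Theorem 2 are dilute, and the entropy gained by releasing $W$ pushes their reactions to completion. The condition $\gamma>1$ cannot be relaxed to $\gamma=1$.

**Theorem 4.** *A set is decided with error below $1/2$ by a plain device with $V=N$ and a local readout if and only if, for some $K$, membership depends only on $\min(x_1,K),\dots,\min(x_k,K)$.*

*Proof.* Such a set is decided by a device with no reactions. For the converse, write $p(x)$ for the response and $e_i$ for a unit vector. We claim that

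$$p(x+e_i)-p(x)\to0\quad\text{as }x_i\to\infty\text{ with }x_i\ge\max_jx_j-1. \tag{8}$$

It suffices to prove this along a subsequence of any such sequence of inputs. Take one with a peak $z$ for which $(1+\hat z,c)$ is regular, suppressing the sequence index.

The initial state has $O(V)$ molecules, and the activities are constant multiples of $V$. Thus $\omega_c(s)\ge e^{-O(V)}$. Writing $|\cdot|$ for the total count, we also have $\sum_{y\in\mathbb N^M}2^{|y|}\omega_c(y)=e^{O(V)}$. Hence $\mathbb E\,2^{|\zeta|}\le e^{O(V)}$, and Lemma 5(a) gives $|z|=O(V)$.

Suppose the count of $X_i$ in $z$ is bounded. Its initial count is of order $V$, so Lemma 3 applies to $z$ and $s$ with $m$ of order $V$. Along a subsequence it gives a fixed move $g$, with $z+g\sim z$, that produces $X_i$.

Every species consumed by $g$ has count at least $2m$ in $z$, and every species produced has count $O(V)$. All factors in $\omega_c(z+g)/\omega_c(z)$ are therefore bounded below by a positive constant. The factor for $X_i$ tends to infinity. This contradicts the definition of a peak.

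Thus the count of $X_i$ in $z$ tends to infinity. Adding one $X_i$ to $z$ gives a state reachable from $s(x+e_i)$. Since the readout is local and $(V+1)/V\to1$, the type is unchanged. Lemma 6 proves (8).

By (8), there is a $K$ such that decreasing a largest input coordinate by one preserves the answer whenever that coordinate exceeds $K$. Repeating this operation truncates every coordinate at $K$. ∎

## 6 Discussion

Poole et al. [1] showed that detailed balanced CRNs contain the Boltzmann machines. Theorem 1 gives a converse up to any positive error, for the readouts considered here. However intricate its reachability classes are, a fixed network responds to unbounded inputs like a finite BM placed on top of one layer of rectified linear and modular units, read on a logarithmic scale. The approximation is uniform in the energies, so it remains valid however those energies are trained.

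| Model | Correctness | Predicates decided |
|---|---|---|
| Irreversible CRN [5,6] | Every fair execution | Exactly semilinear |
| Irreversible stochastic CRN [8] | Bounded error | All computable predicates |
| Equilibrium device | Bounded error | Exactly semilinear |
| Plain device, $V=N^\gamma$ with $\gamma>1$ | Bounded error | Exactly semilinear |
| Plain device, $V=N$, local readout | Bounded error | Boolean combinations of $x_i\ge\text{constant}$ |

*Table 1. The power of one finite network on unbounded inputs. The last three rows are proved here.*

Some restriction on readouts is needed for general devices. Take two independent Poisson species with activities $\kappa a^{10}$ and $32\kappa b^{10}$, where $a=1+x_1$ and $b=1+x_2$. Since $|a^2-2b^2|\ge1$, their means differ by at least $\kappa\max(a,b)^8$. Their standard deviations are $O(\sqrt\kappa\max(a,b)^5)$. For large $\kappa$, an observer who could tell which count is larger would decide $a>\sqrt2\,b$, which is not semilinear.

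The results concern the equilibrium distribution of finitely many species. They do not restrict transient computation or unbounded polymers, and we have not bounded equilibration times. The proof of Theorem 1 uses compactness and gives no bound on the size of the BM. For plain devices with $\gamma<1$, including constant volume, the semilinear upper bound holds, but we have not determined the exact class. It also remains to be seen how strongly a reversible network must be driven before its steady state can decide a predicate that is not semilinear.

## 7 Appendix

### 7.1 Proof of Lemma 1:

For a driven BM, put $F_i=\prod_jf_j^{a_{ij}}$ and $h_i=h(F_i)$. The weights in (1) are proportional to $e^{-E(\sigma)}\prod_ih_i^{\sigma_i}(1-h_i)^{1-\sigma_i}$. Their sum is positive on the whole closed cube of values $(h_i)$. The output therefore has the form (2).

Conversely, take a function (2). After an arbitrarily small perturbation, we may assume $0<\Phi<1$. Use one output node and $n$ nodes with bias $\log F_r$ for each $r$. Let $\bar\sigma\in[0,1]^m$ list the averages of these $m$ groups. Multiply the weight of each configuration by $\chi(\sigma)$, equal to $\Phi(\bar\sigma)$ if the output node is on and $1-\Phi(\bar\sigma)$ otherwise.

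Summing out the output node leaves independent Bernoulli variables with means $h(F_r)$. The output is thus $\mathbb E\,\Phi(\bar\sigma)$, a Bernstein polynomial. It converges uniformly to (2) as $n\to\infty$.

It remains to obtain $\chi$ from pairwise interactions, which we do with hidden units, as in [15]. Choose $C$ so that $C\chi>1$ everywhere. For each configuration $\tau$, add a hidden node whose total input is

$$\log(C\chi(\tau)-1)-\beta\,\mathrm{dist}(\sigma,\tau).$$

Hamming distance to $\tau$ is affine in $\sigma$, so these interactions are pairwise. Summing out the hidden nodes multiplies the weight of $\sigma$ by

$$\prod_\tau\Big(1+(C\chi(\tau)-1)\,e^{-\beta\,\mathrm{dist}(\sigma,\tau)}\Big).$$

As $\beta\to\infty$, this tends to $C\chi(\sigma)$. There are finitely many configurations, and the relative error does not depend on the input. The outputs therefore converge uniformly. ∎

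### 7.2 Mass Conservation and Bimolecular Reactions:

In (7), give mass $1$ to every $Y_j$, $\bar P_j$ and $Q_\sigma$. The last family of reactions is balanced because $\sum_jA_j=0$. Give $W$ a sufficiently large mass. The cancellation reactions then determine positive masses for the $P_j$, and the splitting reactions determine positive masses for the $X_i$. In particular, all reachable counts are $O(N)$.

Add one lock molecule $J$, of mass $1$ and activity $V$, to the context. Replace each reaction $S_1+\dots+S_a\rightleftharpoons S'_1+\dots+S'_b$, with molecules listed with repetition, by the chain

$$J_{r-1}+S_r\rightleftharpoons J_r\quad(1\le r\le a),\qquad J_{a+r-1}\rightleftharpoons J_{a+r}+S'_r\quad(1\le r\le b).$$

Here $J_0=J_{a+b}=J$. The other $J_r$ are new species private to this reaction. They have activity $\delta V$ and the positive masses dictated by the chain.

Only one chain can be in progress at a time. An excursion through it either has no net effect or performs one legal firing of the original reaction, forwards or backwards. The reachable states with a free lock are therefore exactly the original reachable states with $J$ added, and they have the same relative weights.

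From a state containing an intermediate, release the molecules it holds: run backwards if $r\le a$ and forwards otherwise. For each intermediate species, this is an injective map to reachable states with a free lock. Boundedly many molecules are released, and each has count divided by activity $O(N/V)=O(1)$. The intermediate state thus has weight $O(\delta)$ times that of its image.

There are finitely many intermediate species, so their total probability is $O(\delta)$, uniformly in $x$. Taking $\delta$ small completes the construction for class 4. ∎
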